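# How Long Does Age-Based Scheduling Remember? Cutoff over Heterogeneous Unreliable Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the sequence of clients that Age-Based Scheduling (ABS) selects for Federated Learning (FL) when the links are unreliable and differ in quality. Poorly connected clients are overtaken in the scheduling queue, so ABS might sort the clients into lasting platoons. We show that it does not, and we determine how long an initial arrangement survives. The setting is $K$ clients in finitely many link classes and $N\ge K^{1-c}$ channels, under a non-integrality condition on the load. First, the nonlinear class dynamics are reduced, by an exact identity, to those of single "phantom" clients whose link probabilities interlace the real ones. Second, when $K/N=N^{o(1)}$, both the class mix of the selected clients and their identities reach steady state abruptly, at explicit times. Last, when $K/N$ also grows, these times are distinct multiples of $(K/N)^3\log K$, set by the best phantom link and the best real link, respectively.**

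***Index Terms*—Federated learning, age-based scheduling, heterogeneous links, mixing time, cutoff.**

## I. Introduction

A wireless FL server can hear only some of its clients in each round. ABS gives the channels to the connected clients whose updates are oldest [1], [2]. Feng *et al.* [1] analyze it by following one client's position in the queue and solving for the steady state of that Markov chain. They assume that all clients connect with the same probability.

When the links differ, one client's position is no longer Markov, because its progress depends on who stands ahead of it. The queue resembles a ring road with vehicles of different speeds. Does ABS gather clients of similar link quality into platoons? If not, how long does the initial order remain visible? Whenever the local data are correlated with link quality or with the initial order, the answers determine how long the server receives unrepresentative batches.

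### A. Related Works

Age-based client selection is studied in [1]–[3], and age minimization with known channel states in [4]. Large networks are often treated through fluid limits [5]. Convergence is a real issue there, since the fluid limit of a priority policy can cycle [6]. For two classes in a different age model, convergence was proved in [7]. These works do not give mixing times.

The closest mixing results concern card shuffling. With one channel and equal links, ABS is a position-biased random-to-top shuffle. Wilson [8] found the order $K^3\log K$ for the Rudvalis shuffle, and Jiang [9] recently proved cutoff with a Gaussian profile for it. Jonasson [10] treated selection probabilities that depend on either the position or the identity of a card. With unequal links, ABS depends on both, and also on the cards in front. It is therefore not a random walk on the symmetric group, and we have no formula for its stationary law.

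Three ideas below have precedents. Proving cutoff by relaxation to the scale $N^{-1/2}$ followed by a coupling is standard for population chains [11]. Grouping particles by their initial state is used in [12]. The roots of sums like (2) are the classical Riemann invariants of chromatography [13]. To our knowledge, the linearization of ABS and the resulting theorems are new.

### B. Research Objectives and Contributions

Our aim is to describe the approach of ABS to steady state from an arbitrary order. The contributions are as follows.

- We show that suitable signed sums of the class counts evolve, up to sampling noise, like the law of a single client with a fictitious link. This holds arbitrarily far from equilibrium.
- We prove that platoons dissolve for any fixed number of classes, and we obtain the steady-state staleness law in closed form.
- We locate two cutoffs, one for the class mix and one for the identities of the selected clients, with their exact leading constants.

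Section II gives the model, Section III the results, and Section IV examples. Section V concludes. The longer proofs are in the Appendix.

## II. System Model

There are $N$ channels and $K$ clients in $M$ classes. Class $i$ has $K_i$ clients, each connected with probability $p_i$, independently across clients and rounds. We take $1>p_1>\dots>p_M>0$ and write $q_i=1-p_i$, $G=K/N$, and $J=\lceil G\rceil$.

### A. Age-Based Scheduling

The clients stand in a queue, oldest update first. In round $t$, the server scans from the front until it has found $N$ connected clients or reached the end. The clients found form the *cohort* $S_t$ and move to the back in uniformly random order. All others keep their relative order.

The queue order is an irreducible aperiodic Markov chain, since the clients may connect one at a time in any sequence. Its stationary law is the *steady state*.

**Remark 1:** *The case $M=1$ is the model of [1], which leaves the tie-breaking rule unspecified.*

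### B. Distance from Steady State

We consider three observations:

- the class counts of $S_{t+1},\dots,S_{t+J}$;
- the schedule $(S_{t+1},\dots,S_{t+J})$ itself;
- the queue order after round $t$.

Let $d_{\rm cls}(t)\le d_{\rm sch}(t)\le d_{\rm ord}(t)$ be their total variation distances from steady state, maximized over initial orders. Each is nonincreasing, by the Markov property. A distance has *cutoff* at $t_N$ if, for every fixed $\epsilon\in(0,1)$, it tends to $1$ at time $(1-\epsilon)t_N$ and to $0$ at time $(1+\epsilon)t_N$.

**Remark 2:** *Under random scheduling the cohorts are independent, so $d_{\rm sch}=0$. ABS is also nearly memoryless when the channels can carry all connected clients with high probability. We study the opposite, congested case.*

## III. Analysis

### A. Preliminaries

*1) Equilibrium Parameters:* Let $a_i=q_i/p_i$ be the odds of an outage. Define $\delta$ and the *shares* $\rho_i$ by

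$$\rho_i=\frac{K_i}{N(\delta+a_i)},\qquad \sum_i\rho_i=1. \tag{1}$$

Write $\delta=n+\varphi$ with $n=\lfloor\delta\rfloor$. The *phantom odds* $b_1<\dots<b_{M-1}$ are the roots of

$$\sum_i\frac{\rho_i}{a_i-b}=0. \tag{2}$$

They satisfy $a_j<b_j<a_{j+1}$. For $b>0$, put

$$\Phi_b(x)=b+\sum_{j=0}^{n-1}x^j+\varphi x^n,\qquad \gamma(b)=\log\min\{|x|:\Phi_b(x)=0\}. \tag{3}$$

*2) Assumptions:* The number $M$, the probabilities $p_i$, and a constant $\kappa>0$ are fixed, and $N\to\infty$. Constants $c,C>0$ depend only on these fixed quantities.

**Assumption 1:** *$K_i\ge\kappa K$ for all $i$, and $\sum_iK_ip_i\ge(1+\kappa)N$.*

**Assumption 2:** *$G\le N^{c_0}$ for a sufficiently small constant $c_0>0$, and $\delta$ is at distance at least $1/\log N$ from the integers.*

Assumption 1 gives a unique positive solution of (1), with $\delta\ge1+\kappa$, $\delta=G-O(1)$, and $\rho_i\ge c$.

Set $L=G\log N$, and let $\tilde O(x)$ denote a quantity bounded by $L^Cx$. The constant $c_0$ is chosen last, so that $N$ exceeds each fixed power of $L$ that appears. An event is *overwhelming* if it fails with probability at most $e^{-c\log^2N}$.

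Products and quotients of vectors are coordinatewise, and a dot denotes the scalar product. We write $|v|$ for the sum of the entries of a nonnegative vector, and $\|\cdot\|$ for the $\ell^1$ norm and the matrix norm it induces on row vectors.

*3) Cells:* A client that is scanned while disconnected joins the *backlog*, or cell $0$, until it is served. The other clients form the *line*. Cell $j\ge1$ consists of the line clients last served $j-1$ rounds ago. The queue lists the backlog first, then the other cells in decreasing order of $j$. A scan exposes only an initial part of a cell. Hence, given everything exposed, the orders inside the cells $j\ge1$ are independent and uniform.

A *grouping* is a partition of the clients that refines the classes and whose shares, computed as in (1), are all at least $L^{-2}$. Once a grouping is fixed, $i$ indexes its $m\le L^2$ groups. Let $y_t(j)\in\mathbb R^m$ be the group counts of cell $j$ after round $t$, divided by $N$. The line has length $\ell_t=G-|y_t(0)|$.

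A state is *admissible* if $\ell\ge1$, $|y(j)|=\min\{1,(\ell-j+1)_+\}$ for $j\ge1$, and $p\cdot y(0)\le1-p_M/2$. The equilibrium state is

$$y^*(0)=a\rho,\qquad y^*(1)=\dots=y^*(n)=\rho,\qquad y^*(n+1)=\varphi\rho, \tag{4}$$

with all other cells empty.

In round $t$, let $h_t(j)$ be the fraction of cell $j$ that is scanned, taken to be $1$ for an empty cell. Let $o_t$ and $r_t$ be the normalized counts of the scanned and the served clients. There are two sources of noise:

- the link noise $\xi_t=r_t-po_t$;
- the ordering noise $\nu_t$, equal to the normalized counts scanned in the partly scanned cell $j$ minus $h_t(j)y_{t-1}(j)$, and zero if there is no such cell.

A round is *good* if fewer than $N$ backlog clients are connected, at least $N$ clients are connected in all, and every entry of $\xi_t$ and $\nu_t$ has modulus at most $LN^{-1/2}$. In a good round, $h_t(0)=h_t(J)=1$ and

$$|r_t|=1,\qquad y_t(1)=r_t,\qquad y_t(0)=ar_t-\xi_t/p. \tag{5}$$

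**Lemma 1:** *From an admissible state, it is overwhelming that the next round is good and ends in an admissible state. From any initial order, it is overwhelming that the state after $J$ rounds is admissible.*

*Proof:* Goodness follows from Hoeffding's inequalities for independent sums and for sampling without replacement [14], with a union bound over groups and prefixes. By (5), $p\cdot y_t(0)\le1-p_M+\|\xi_t\|$, which gives admissibility. From an arbitrary order, start with an empty backlog. The same estimates apply to the links. In $J$ rounds at least $JN\ge K$ clients leave the front of the line, so all its original members have left it. □

From now on we work with $t\le L^3$, on the overwhelming event that all rounds are good. A good round does not depend on the order inside the backlog. Thus, up to the first bad round, both the partition into cells and its counts $y_t$ are Markov chains.

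### B. Exact Linearization

Consider one client with outage odds $b$ that faces scanning fractions $h$. From cell $j$ it moves to cell $1$ with probability $h(j)/(1+b)$, to cell $0$ with probability $bh(j)/(1+b)$, and to cell $j+1$ otherwise. Call this stochastic matrix $P_b(h)$. Let $P_b$ be its value at equilibrium, where $h(j)=0$ for $1\le j<n$, $h(n)=1-\varphi$, and $h(j)=1$ otherwise.

The map $\chi\mapsto a\chi-(\sum_i\rho_ia_i\chi_i)\mathbf 1$ is self-adjoint on the mean-zero vectors of $L^2(\rho)$. Fix an orthonormal eigenbasis and call its $m-1$ members *modes*. A mode with eigenvalue $b$ satisfies

$$a_i\chi_i=b\chi_i+\eta\quad\text{for all }i, \tag{6}$$

for some constant $\eta$. The vectors $\chi_i\propto1/(a_i-b_j)$ give the phantom odds as eigenvalues. Mean-zero vectors supported on a single class give the odds of that class, whenever the class is split. By counting dimensions, there are no other eigenvalues.

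For a mode, define the row vector $u_t(j)=\chi\cdot(y_t(j)-y^*(j))$. Its entries sum to zero, because group sizes are conserved.

**Lemma 2:** *In every good round from an admissible state,*

$$u_t=u_{t-1}P_b(h_t)+\zeta_t, \tag{7}$$

*where $\zeta_t$ is linear in $(\nu_t,\xi_t)$, with coefficients $\tilde O(1)$ that depend only on the mode and on which cell is partly scanned. Moreover, $y_t$ is an $\tilde O(1)$-Lipschitz function of $\xi_t$ and the vectors $u_t$ of all modes, equal to $y^*$ when these vanish.*

*Proof:* We have $\chi\cdot y^*(j)=0$ for $j\ge1$, and $\chi\cdot y^*(0)=\eta$ by (6). The unscanned clients give $u_t(j+1)=(1-h_t(j))u_{t-1}(j)$ for $j\ge1$, with the extra term $-\chi\cdot\nu_t$ for the partly scanned cell. The scanned clients give

$$u_t(0)+u_t(1)=\sum_jh_t(j)u_{t-1}(j)+\chi\cdot\nu_t .$$

By (5) and (6),

$$u_t(0)=b\,\chi\cdot r_t+\eta|r_t|-\eta-\chi\cdot(\xi_t/p)=b\,u_t(1)-\chi\cdot(\xi_t/p).$$

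Solving these two equations proves (7).

For $j\ge1$, expansion in the eigenbasis gives $y_t(j)=|y_t(j)|\rho+\sum_{\rm modes}u_t(j)\rho\chi$. This determines $r_t$, since $|r_t|=1$. Then (5) determines $y_t(0)$, and hence $\ell_t$ and all cell sizes. □

The constant $\eta$ cancels because exactly $N$ clients are served. All the interaction between classes is left in the fractions $h_t$.

**Remark 3:** *The same computation applies to $\chi\cdot y_t(j)-\mathbf 1\{j=0\}$ with $\chi_i=1/(a_i-b)$, for any $b>0$ other than the $a_i$. Stochastic matrices preserve nonnegativity. With two classes and no noise, it follows that the class mix of a new cohort lies between the extreme mixes of the cohorts in the line.*

The next lemma describes the equilibrium matrices. Put

$$\sigma^2(b)=\varphi(1-\varphi)+b(1+b).$$

**Lemma 3:** *Let $b\in[a_1,a_M]$. On zero-sum vectors, the nonzero eigenvalues of $P_b$ are the reciprocals of the roots of $\Phi_b$. We have $cG^{-3}\le\gamma(b)\le CG^{-3}$, and as $G\to\infty$,*

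$$\gamma(b)=2\pi^2\sigma^2(b)\,G^{-3}\,(1+O(1/G)). \tag{8}$$

*For zero-sum $u$ and $t\le L^3$, $\|uP_b^t\|=\tilde O(e^{-\gamma(b)t}\|u\|)$.*

*Proof:* See Appendix A. □

### C. Convergence Analysis

*1) Platoons Dissolve:* An entropy argument first brings the scanning fractions near equilibrium. The linearization then gives the sharp rate.

**Lemma 4:** *From any admissible state, $|\ell_t-\delta|=\tilde O(e^{-ct/G^3}+N^{-1/4})$.*

*Proof:* See Appendix B. □

**Lemma 5:** *For a grouping, let $\gamma$ be the minimum of $\gamma(b)$ over its modes, with $\gamma=\infty$ if $m=1$. From any admissible state and for $t\ge1$,*

$$\|y_t-y^*\|=\tilde O(e^{-\gamma t}+N^{-1/2}).$$

*Proof:* See Appendix C. □

**Theorem 1:** *In steady state, it is overwhelming that a cohort contains $N(\rho_i+\tilde O(N^{-1/2}))$ clients of each class $i$. Up to an additive error $\tilde O(N^{-1/2})$, the staleness $\tau$ of a client of class $i$ has the law*

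$$\mathbb P(\tau=l)=\frac1{\delta+a_i}\times\begin{cases}1,&0\le l<n,\\ (q_i+\varphi p_i)\,q_i^{\,l-n},&l\ge n.\end{cases} \tag{9}$$

*Proof:* Start from the stationary order. Lemmas 1, 3 and 5 give $y_t=y^*+\tilde O(N^{-1/2})$ for $CG^3\log N\le t\le L^3$, which proves the first claim.

By symmetry, $\mathbb P(\tau=l)$ is the expected number of class-$i$ clients of age $l$, divided by $K_i$. A cohort is intact at ages below $n$. A fraction $1-\varphi+\tilde O(N^{-1/2})$ of its class-$i$ members is then scanned, and its unserved members are scanned in every later round. Being scanned is independent of a client's own current link. This gives (9) for $l\le L^3/2$. For larger $l$ both sides are negligible, since both are nonincreasing in $l$. □

*2) Two Cutoffs:* Define

$$\gamma_{\rm cls}=\min_j\gamma(b_j),\qquad \gamma_{\rm sch}=\min\Big\{\gamma_{\rm cls},\ \min_i\gamma(a_i)\Big\}.$$

**Theorem 2:** *Let $X={\rm sch}$, or let $X={\rm cls}$ and $M\ge2$. Under Assumptions 1 and 2,*

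$$d_X(t)\to\begin{cases}1,&t\le\dfrac{\log N-C\log L}{2\gamma_X},\\[2ex] 0,&t\ge\dfrac{\log N+C\log L}{2\gamma_X}.\end{cases} \tag{10}$$

*In particular, the mixing time is $\Theta(G^3\log K)$. If $G=N^{o(1)}$, then $d_X$ has cutoff at $\log N/(2\gamma_X)$.*

*Proof:* See Appendices D and E. □

**Corollary 1:** *Suppose also that $G\to\infty$ and $G=N^{o(1)}$. Then the class mix (for $M\ge2$) and the schedule have cutoff, respectively, at*

$$t_{\rm cls}=\frac{G^3\log K}{4\pi^2\sigma^2(b_1)},\qquad t_{\rm sch}=\frac{G^3\log K}{4\pi^2\sigma^2(a_1)}. \tag{11}$$

*The entire queue order also has cutoff at $t_{\rm sch}$.*

*Proof:* The function $\sigma^2$ is increasing, so (8) and (10) give (11). For the order, the lower bound follows from $d_{\rm ord}\ge d_{\rm sch}$.

Appendix D couples the partitions into cells by time $(1+o(1))t_{\rm sch}$. Give the two copies the same orders inside the line cells, and from then on the same links and tie-breaks. They can differ only in the order of the clients then in the backlog. With probability $1-o(1)$, all of these are served within $C\log N=o(t_{\rm sch})$ rounds. □

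Each client is served about once every $G$ rounds, yet the schedule remembers its start for order $G^2\log K$ such cycles. For large $G$, the best-connected class carries this memory longest. The class mix settles earlier by a constant factor, because $b_1-a_1\ge c$.

## IV. Numerical Examples

The values below are evaluations of the formulas, not simulations. With two classes, (2) gives $b_1=\rho_2a_1+\rho_1a_2$, so each class is weighted by the share of the *other* class.

First, take $p=(0.8,0.4)$, $K_1=7N/8$, and $K_2=3N/2$. Then $\delta=3/2$, $\rho=(1/2,1/2)$, $b_1=7/8$, and $\gamma(b)=\log(2+2b)$. The class mix has cutoff at about $0.378\log N$ rounds, and the schedule at about $0.546\log N$ rounds.

Second, take $G=10$ and equal links with $p=0.8$, as in one of the experiments of [1]. Then $\delta=9.75$ and $\sigma^2(a_1)=1/2$. The leading term of (8) gives a relaxation time $1/\gamma$ of about $100$ rounds.

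Last, keep $G=10$, but give half of the clients $p=0.8$ and half $p=0.1$. Then $\delta\approx7.02$ and $\rho\approx(0.69,0.31)$. The class mix relaxes like a client with link probability $1/(1+b_1)\approx0.14$, although the network average is $0.45$.

## V. Conclusion

With unequal memoryless links, ABS dissolves platoons, and it forgets its initial order abruptly. An exact linearization identifies both cutoff times through the roots of one family of polynomials. The results require finitely many link classes, $N\ge K^{1-c}$, and a line length away from the integers. We have not treated few channels or links that are correlated in time. When $K/N$ grows polynomially, we obtain the order of the mixing time but not cutoff.

## Appendix

### A. Proof of Lemma 3

If $uP_b=zu$ with $z\ne0$, then $u$ is a multiple of

$$(b,\,1,\,z^{-1},\dots,z^{-(n-1)},\,\varphi z^{-n},\,0,\dots,0).$$

This vector sums to zero exactly when $\Phi_b(1/z)=0$. In that case, conservation of mass shows that it is an eigenvector.

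Let $V$ be the sum of a Bernoulli$(\varphi)$ variable and an independent geometric variable on $\{0,1,\dots\}$ with mean $b$. Its variance is $\sigma^2(b)$. With $F(s)=\mathbb E\,e^{s(n+V)}$,

$$(1-e^s)\Phi_b(e^s)=(1+b-be^s)(1-F(s)). \tag{12}$$

We have $|F(s)|<1$ when $\operatorname{Re}s\le0$ and $e^s\ne1$. Also $\Phi_b(1)>0$, so $\gamma(b)>0$.

Suppose first that $G$ is bounded. Compactness and $\delta\ge1+\kappa$ give $c\le\gamma(b)\le C$. Schur triangularization then gives $\|uP_b^t\|\le C(1+t)^Je^{-\gamma(b)t}\|u\|$, as required.

Now let $G$ be large. For $|s|=O(1/G)$, we have $F=e^\psi$ with

$$\psi(s)=(\delta+b)s+\tfrac12\sigma^2(b)s^2+O(|s|^3),\qquad \psi'(s)=\delta+b+O(1/G).$$

The solutions of $F=1$ in this region are therefore

$$s_k=\frac{2\pi\mathrm ik}{\delta+b}+\frac{2\pi^2k^2\sigma^2(b)}{(\delta+b)^3}+O(G^{-4}),\qquad k=O(1),$$

with $s_0=0$. For $0\le\operatorname{Re}s\le\operatorname{Re}s_1$ and $|\operatorname{Im}s|\le\pi$, the geometric part of $V$ gives

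$$|F(s)|\le1+CG^{-2}-c(\operatorname{Im}s)^2 .$$

This is at most $1-G^{-2}$ once $|\operatorname{Im}s|\ge C'/G$. Hence $\gamma(b)=\operatorname{Re}s_1$, which proves (8).

The line $\operatorname{Re}s=\gamma(b)-L^{-3}$ is at distance at least $L^{-3}$ from every $s_k$. The estimates above give $|1-F|\ge cL^{-3}$ on it. By (12), $|\Phi_b(e^s)|\ge cL^{-3}$ there.

Put $v_t=(uP_b^t)(1)$. For $t>n$, the vanishing sum of $uP_b^t$ says that the coefficient of $x^t$ in $\Phi_b(x)\sum_{t\ge1}v_tx^t$ is zero. This product is thus a polynomial of degree at most $n$, with coefficients $O(G\|u\|)$. Cauchy's estimate on the circle $|x|=e^{\gamma(b)-L^{-3}}$ yields $v_t=\tilde O(e^{-\gamma(b)t}\|u\|)$.

For $t>n$, every entry of $uP_b^t$ is a bounded multiple of one of $v_{t-n},\dots,v_t$. Since $e^{\gamma(b)n}\le C$, the bound follows for $t>n$ and is trivial for $t\le n$. □

### B. Proof of Lemma 4

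We use the counts of the classes, whose noise terms are also $\tilde O(N^{-1/2})$. For nonnegative vectors, let

$$D(v\,\|\,w)=\sum_i\Big(v_i\log\frac{v_i}{w_i}-v_i+w_i\Big),\qquad E(v)=D(v\,\|\,|v|\rho).$$

The function $E$ is convex and homogeneous. Define

$$H_t=D(y_t(0)\,\|\,a\rho)+\sum_{j\ge1}E(y_t(j)),$$

so that $0\le H_t\le CG$ for $t\ge1$. Changing the arguments by $\tilde O(N^{-1/2})$ changes $H_t$ by $\tilde O(N^{-1/2})$.

*Dissipation.* Let $t\ge2$. Write $x=y_{t-1}(0)$, $I=o_t-x$, and $\tilde r=po_t$. Then $(1+a)\tilde r=x+I$.

Up to $\tilde O(N^{-1/2})$, the line loses $\sum_{j\ge1}h_t(j)E(y_{t-1}(j))\ge E(I)$ and gains $\sum_i\tilde r_i\log(\tilde r_i/\rho_i)$, while the backlog becomes $a\tilde r$. With the same error,

$$\begin{aligned}H_t-H_{t-1}&\le\sum_i\tilde r_i\log\frac{\tilde r_i}{\rho_i}+D(a\tilde r\,\|\,a\rho)-D(x\,\|\,a\rho)-E(I)\\&=-D(x\,\|\,a\tilde r)+\sum_iI_i\log\frac{|I|\tilde r_i}{I_i}.\end{aligned}$$

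By Jensen's inequality, the last sum is at most $|I|\log|\tilde r|=\tilde O(N^{-1/2})$. The entries of $x$ and $a\tilde r$ are bounded, so $D(x\,\|\,a\tilde r)\ge c\|x-a\tilde r\|^2$. Using (5) for $x$, we obtain

$$H_t\le H_{t-1}-c\|r_t-r_{t-1}\|^2+\tilde O(N^{-1/2}). \tag{13}$$

*Comparison with the entropy.* For $t>J$, let $\omega=\sum_{s=t-J+1}^t\|r_s-r_{s-1}\|$. Each line cell satisfies $y_t(j)=|y_t(j)|\,r_{t-j+1}+\tilde O(N^{-1/2})$. Counting the clients of class $i$ and using $\ell_t\ge cG$ gives

$$r_{t,i}=\frac{K_i}{N(\ell_t+a_i)}+O(\omega)+\tilde O(N^{-1/2}).$$

The differences $K_i/(N(\ell_t+a_i))-\rho_i$ all have the same sign, and both $r_t$ and $\rho$ sum to one. Hence $r_t$, and with it every $r_s$ in the window, is within $O(\omega)+\tilde O(N^{-1/2})$ of $\rho$.

Since $\rho_i\ge c$, it follows that $H_t\le CG\omega^2+\tilde O(N^{-1/2})$. Cauchy–Schwarz and (13) now give

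$$H_t\le CG^2(H_{t-J}-H_t)+\tilde O(N^{-1/2}).$$

Iterating, $H_t\le CGe^{-ct/G^3}+\tilde O(N^{-1/2})$. Finally, $\|r_t-\rho\|^2\le2H_t$ by Pinsker's inequality, and $\ell_t-\delta=a\cdot(\rho-r_t)+\tilde O(N^{-1/2})$ by (5). □

### C. Proof of Lemma 5

Suppose $\ell_{t-1}$ and $\ell_t$ are both at distance less than $1/\log N$ from $\delta$. Then the scan stops in cell $n$, which is full, and $1-h_t(n)=\ell_t-n$. Therefore, in all cases,

$$\|P_b(h_t)-P_b\|\le2\log N\,\big(|\ell_t-\delta|+|\ell_{t-1}-\delta|\big). \tag{14}$$

For a mode and a time $t_0$, let $\bar u_t=u_{t_0}P_b(h_{t_0+1})\cdots P_b(h_t)$. Stochastic matrices do not increase the $\ell^1$ norm, so (7) gives

$$u_t=\bar u_t+\tilde O(N^{-1/2}). \tag{15}$$

Moreover,

$$\bar u_t=u_{t_0}P_b^{t-t_0}+\sum_{s=t_0+1}^t\bar u_{s-1}\big(P_b(h_s)-P_b\big)P_b^{t-s}.$$

Each vector multiplied by a power of $P_b$ has zero sum, so Lemma 3 applies. Multiply by $e^{\gamma(b)(t-t_0)}$ and maximize over $t$. For a suitable constant $C_1$, the sum can be absorbed into the left side, and

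$$\sum_{t_0<s\le L^3}\|P_b(h_s)-P_b\|\le L^{-C_1}\ \Longrightarrow\ \|\bar u_t\|=\tilde O\big(e^{-\gamma(b)(t-t_0)}\|u_{t_0}\|\big). \tag{16}$$

By Lemma 4 and (14), the hypothesis holds for $t_0=\lceil CG^3\log L\rceil$. For this choice $e^{\gamma(b)t_0}=\tilde O(1)$. Hence $\|u_t\|=\tilde O(e^{-\gamma(b)t}+N^{-1/2})$ for all $t$, and the second part of Lemma 2 completes the proof. □

### D. Proof of Theorem 2: Upper Bound

Fix a grouping with $m\ge2$, and let $\gamma$ be as in Lemma 5. We first couple the counts $y,y'$ from any two admissible states, with probability $1-o(1)$, by time $(\log N+C\log L)/(2\gamma)$.

After time $\log N/(2\gamma)$, Lemma 5 keeps both copies within $\tilde O(N^{-1/2})$ of $y^*$, whatever coupling is used.

*The law of one round.* From such a state, the constraint $|r|=1$ forces a good round to scan $1+\tilde O(N^{-1/2})$ units of the line. It thus scans cells $0$ and $n+1$ and stops in cell $n$.

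Let $I$ be the normalized counts scanned in cell $n$, so that $o=y(0)+y(n+1)+I$. The pair $(I,r)$ determines the next state. Write $B(u,v;p)=\mathbb P({\rm Bin}(Nu,p)=Nv)$. The probability of $(I,r)$ is

$$\frac{\prod_iB(y_i(n),I_i;1-\varphi)}{B(1,|I|;1-\varphi)}\ \prod_iB(o_i,r_i;p_i)\ \sum_i\frac{I_i}{|I|}\frac{r_i}{o_i}. \tag{17}$$

The three factors account for the composition of the scanned prefix, the numbers connected, and the last scanned client being connected.

Put $\alpha=I-(1-\varphi)y(n)$ and $\bar\alpha=\sum_i\alpha_i$. In a good round, $\alpha$ and $\xi$ are $\tilde O(N^{-1/2})$. In that range, Stirling's formula shows that (17) equals

$$\big(1+\tilde O(N^{-1/2})\big)\,Z\exp\left(-N\sum_i\left[\frac{(\alpha_i-\bar\alpha\rho_i)^2}{2\varphi(1-\varphi)\rho_i}+\frac{\xi_i^2}{2q_i\rho_i}\right]\right), \tag{18}$$

where $Z$ does not depend on the state.

Suppose we pair the outcomes of the two copies by a lattice translation of $(I,r)$ that depends only on their current states. Suppose also that it changes $\bar\alpha$ by $\tilde O(N^{-1/2})$ and changes $(\alpha-\bar\alpha\rho,\xi)$ by at most $\theta N^{-1/2}$. By (18), a maximal coupling realizes this pairing except with probability $\tilde O(\theta+N^{-1/2})$.

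*Matching the noise.* Use the translation

$$I'-I=(1-\varphi)\big(y'(n)-y(n)\big)+s\rho,\qquad r'-r=p(o'-o),$$

where $s=\tilde O(N^{-1/2})$ is chosen so that $r'-r$ sums to zero. Round it to the lattice, preserving this sum. Then $\theta=\tilde O(N^{-1/2})$.

Since $\nu=\alpha-\bar\alpha y(n)=\alpha-\bar\alpha\rho+\tilde O(1/N)$, the noises $(\nu,\xi)$ of the two copies differ by $\tilde O(1/N)$. By (14), $u_{t-1}(P_b(h_t)-P_b)=\tilde O(1/N)$ in each copy. Thus (7) gives

$$u_t-u_t'=(u_{t-1}-u_{t-1}')P_b+\tilde O(1/N).$$

Let $C_2$ be any prescribed constant. By Lemmas 2 and 3, after $O(\gamma^{-1}\log L)$ such rounds,

$$\|y-y'\|\le L^{-C_2}N^{-1/2}.$$

The total probability of failure so far is $\tilde O(N^{-1/2})$.

*Matching the cohorts.* In the next $n$ rounds, use the translation that gives $o'=o$ and $r'=r$. Cells $0$ and $1$ then agree, the differences in cells $1,\dots,n-1$ move up one cell, and cell $n+1$ is determined by the group sizes.

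The distance therefore stays at most $2L^{-C_2}N^{-1/2}$, so $\theta=O(L^{-C_2})$. After $n$ rounds the states agree. The probability of failure is $\tilde O(L^{-C_2})$, with an implied exponent independent of $C_2$. It is $o(1)$ when $C_2$ is large.

Applying this coupling to the classes, after the $J$ initial rounds of Lemma 1 and with one copy in steady state, proves the bound on $d_{\rm cls}$.

*Identities.* Run the first copy for $t_0=O(G^3\log L)$ rounds, until its class counts are within $L^{-2}$ of $y^*$. Condition on its partition into cells, and group the clients by their class and their cell at time $t_0$. Each group has at least $cN/\log N$ members, so this is a grouping. Every class is split, so its rate is $\gamma_{\rm sch}$.

The later law of the partition into cells is invariant under permutations within these groups. The same holds for an independent steady-state copy, because the stationary law is invariant under permutations within classes. Given the group counts, both partitions are therefore uniform over the same set. Their total variation distance equals that of the counts, up to the probability of a bad round.

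The coupling above makes this distance $o(1)$ after a further $(\log N+C\log L)/(2\gamma_{\rm sch})$ rounds. The partition determines the law of the subsequent schedule, and $t_0=O(\gamma_{\rm sch}^{-1}\log L)$. This proves the bound on $d_{\rm sch}$. □

### E. Proof of Theorem 2: Lower Bound

For $d_{\rm cls}$, use the classes as groups. For $d_{\rm sch}$, split every class into two nearly equal halves. In either case the group counts of the cohorts are observed, and some mode $\chi$ has $\gamma(b)=\gamma_X$.

Choose $f$ with $P_bf=zf$, $|z|=e^{-\gamma_X}$, and $\max_j|f(j)|=1$. All rows $j>n$ of $P_b$ equal row $0$, so the maximum is attained in a cell $j\le n+1$. As $z\ne1$, the stationary mean of $f$ is zero. Hence some cell $j'\le n+1$ satisfies $|f(j)-f(j')|\ge1$.

Let $\varepsilon=L^{-C_3}$, with $C_3$ a large constant. Modify $y^*$ by adding $\varepsilon\rho\chi$ to cell $j$ and subtracting it from cell $j'$. This preserves group sizes and cell sizes. Round cells $0,\dots,n$ to the lattice, keeping cells $1,\dots,n$ full, and put the remaining clients in cell $n+1$. The result is admissible.

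Order each cell uniformly. By convexity of total variation, a lower bound for this random start also holds for the worst deterministic start. For the chosen mode, $|u_0f|\ge\varepsilon(1-o(1))$.

Take $t_0=0$ in Appendix C. By (15), every mode stays $\tilde O(\varepsilon)$. Lemma 2 and (14) then give

$$\sum_{s\le L^3}\|P_b(h_s)-P_b\|=\tilde O(\varepsilon).$$

For large $C_3$, (16) applies, and

$$z^{-t}\bar u_tf-u_0f=\sum_{s=1}^tz^{-s}\bar u_{s-1}\big(P_b(h_s)-P_b\big)f=\tilde O(\varepsilon^2).$$

Increasing $C_3$ if necessary, we conclude from (15) that

$$\|u_t\|\ge\tfrac12\varepsilon e^{-\gamma_Xt}-\tilde O(N^{-1/2}). \tag{19}$$

It remains to detect this deviation from the cohorts. Let $R_t=\max_{t<s\le t+J}\|r_s-\rho\|$. At time $t+J$, cells $1,\dots,n$ are the last $n$ cohorts, cell $0$ is given by (5), and cell $n+1$ holds everyone else. Hence $\|u_{t+J}\|=\tilde O(R_t+N^{-1/2})$.

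In steady state, Lemma 5 gives $R_t\le L^{C_4}N^{-1/2}$ with overwhelming probability, for some constant $C_4$. From our start, (19) gives $R_t>L^{C_4}N^{-1/2}$ with overwhelming probability whenever $t\le(\log N-C\log L)/(2\gamma_X)$ and $C$ is large. Therefore $d_X(t)\to1$. □
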